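# Convergence and divergence of an iterative algorithm for nonexpansive mappings in manifolds without conjugate points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Mann iteration and the four-step algorithm of Khan, Abbas and Ciobanescu are defined on every complete, simply connected Riemannian manifold without conjugate points. We study how far their convergence extends beyond Hadamard manifolds when the control parameters are bounded away from 0 and 1. The four-step algorithm finds a common fixed point of every pair of nonexpansive mappings that has one if and only if the manifold has no focal points. For a single nonexpansive mapping with a fixed point, both iterations either converge to a fixed point or tend to infinity. Our main result is that the second alternative occurs. In every dimension at least three, we construct a manifold in this class with rotations of every order at least three for which, from an open set of initial points, both iterations tend to infinity and their residuals stay bounded away from zero. For isometries of finite order, neither the dimension nor the order can be lowered, and the curvature cannot be bounded below.

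*Key Words:* Nonexpansive mapping, Mann iteration, Conjugate point, Focal point, Asymptotic regularity.

*Mathematics Subject Classification:* Primary 47H10; Secondary 47J26, 53C22.

## 1 Introduction

Let $M$ be a complete, simply connected Riemannian manifold without conjugate points, let $C\subset M$ be nonempty, closed and geodesically convex, and let $S,T:C\to C$ be nonexpansive. We consider the following problem:

$$\text{Find } x\in C \text{ such that } x=Sx=Tx. \tag{1}$$

The assumption on $M$ says precisely that every exponential map is a diffeomorphism. We may therefore put

$$T_ax=\exp_x\big(a\exp_x^{-1}Tx\big),\qquad a\in[0,1],$$

and define $S_a$ in the same way. In this notation, the iteration of Mann [13] reads

$$x_{n+1}=T_{a_n}x_n. \tag{2}$$

Li *et al.* [12] proved its convergence on Hadamard manifolds, and Khammahawong *et al.* [9] treated two mappings in that setting. More recently, Khan *et al.* [10] proposed the algorithm

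$$\begin{cases} w_n=T[T_{c_n}x_n]\\ z_n=T[S_{b_n}w_n]\\ y_n=S[T_{a_n}z_n]\\ x_{n+1}=Sy_n,\end{cases} \tag{3}$$

which is called the PJ iteration when $S=T$. We call the parameters *admissible* if they all lie in $[k_0,1-k_0]$ for some $k_0>0$. Theorem 2 of [10] states that, on a Hadamard manifold and for admissible parameters, (3) converges to a solution of (1) whenever one exists. It is illustrated there by an isometry of order two of $\mathbb H^3$.

Related results rely on some convexity of the distance. Ishikawa [8] showed that the residual of a bounded Mann sequence with admissible parameters tends to zero in every normed space. Goebel and Kirk [5], Reich and Shafrir [18] and Nicolae [14] developed this theory in geodesic spaces satisfying convexity inequalities. He *et al.* [7] allowed a positive upper curvature bound, provided that the initial point is sufficiently close to a fixed point.

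In the absence of conjugate points, such convexity can fail. Gulliver [6] constructed manifolds with focal points but no conjugate points. Lam [11] and Amar [1] recently showed that compact simple manifolds need not admit strictly convex foliations; see also Petrunin [17]. To our knowledge, it has not been decided whether iterations (2) and (3) converge on all the manifolds on which they are defined.

In this paper we show that they do not, even for a single isometry. We first prove that the convergence theorem of [10] holds exactly on the manifolds without focal points (Theorem 1). For one mapping with a fixed point and admissible parameters, focal points cannot trap the iterates, and the only possible failure is escape to infinity (Theorem 2). Our main result, Theorem 3, gives a rotation whose iterates do escape and are not even asymptotically regular. The sectional curvature of this example can be kept below any prescribed positive number. Finally, Theorem 4 shows that the example is optimal in three respects among isometries of finite order. In particular, it cannot be obtained by changing a space of bounded curvature on a compact set.

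## 2 Preliminaries

All manifolds are smooth and finite-dimensional. If $M$ is complete, simply connected and without conjugate points, then every geodesic is minimizing. Any two points are joined by a unique geodesic segment, which depends continuously on them [19].

**Definition 1.** *A mapping $T:C\to C$ is quasi-nonexpansive if $d(Tx,\eta)\le d(x,\eta)$ for all $x\in C$ and $\eta\in\operatorname{Fix}(T)$.*

**Definition 2.** *The manifold $M$ has no focal points if $(\|Y\|^2)'(t)>0$ for all $t>0$ and all nontrivial normal Jacobi fields $Y$ with $Y(0)=0$.*

**Proposition 1.** [16, proof of Lemma 2.1] *If $M$ is complete, simply connected and without focal points, then $d^2(\cdot,p)$ has positive definite Hessian for every $p\in M$.*

**Proposition 2.** (Toponogov, see [19]) *Let $M$ be complete, with sectional curvature at least $-D^2$. The distance between the endpoints of two minimizing segments issuing from one point is at most the corresponding distance, for the same lengths and angle, in the plane of curvature $-D^2$.*

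The next lemma is a standard form of Sturm comparison.

**Lemma 1.** *Let $\gamma$ be a unit speed geodesic, and let $k(t)$ be the largest sectional curvature of a plane containing $\gamma'(t)$. If a positive, $C^1$ and piecewise $C^2$ function $y$ satisfies $y''+ky\le0$, then $\gamma$ has no conjugate points.*

*Proof.* Suppose that $t_1<t_2$ are consecutive zeros of a nontrivial normal Jacobi field $Y$. Between them, $j=\|Y\|$ satisfies $j''+kj\ge0$, so $j'y-jy'$ is nondecreasing. However, its limit at $t_1$ is positive and its limit at $t_2$ is negative. $\square$

**Lemma 2.** *Let $h$ be a Riemannian metric with Hessian $\nabla^2$ and sectional curvature $K$, and let $g=W^{-2}h$ with $W>0$. Let $\gamma$ be a unit speed $g$-geodesic, write $\gamma'=Wv$, and let $e$ be an $h$-unit vector orthogonal to $v$. Then, for every smooth function $F$,*

$$(F\circ\gamma)''=W^2\nabla^2F(v,v)+2W\,dW(v)\,dF(v)-W\langle dW,dF\rangle, \tag{4}$$

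$$K_g(v,e)=W^2K(v,e)+W\big(\nabla^2W(v,v)+\nabla^2W(e,e)\big)-\|dW\|^2, \tag{5}$$

*where inner products refer to $h$. If $F=U/W$, then*

$$(F\circ\gamma)''+K_g(v,e)F=W\big(\nabla^2U(v,v)+K(v,e)U\big)+U\nabla^2W(e,e)-\langle dU,dW\rangle. \tag{6}$$

*Proof.* Formulas (4) and (5) are the usual ones for a conformal change [2, Theorem 1.159]. Differentiating $U=WF$ turns (4) into

$$(F\circ\gamma)''=W\nabla^2U(v,v)-U\nabla^2W(v,v)-\langle dU,dW\rangle+F\|dW\|^2.$$

Adding $F$ times (5) gives (6). $\square$

## 3 Main results

In Theorems 1, 2 and 4, $M$ is complete, simply connected and without conjugate points, and $C\subset M$ is nonempty, closed and geodesically convex.

We begin with two mappings. The link between focal points and the convexity of balls used in the proof is classical; see [15].

**Theorem 1.** *The following statements are equivalent.*

1. *$M$ has no focal points.*
2. *For every $C$, all continuous quasi-nonexpansive $S,T:C\to C$ with a common fixed point, all admissible parameters and every $x_0\in C$, Algorithm (3) converges to a common fixed point.*
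3. *For some choice of parameters in $[0,1]$, Algorithm (3) converges to a common fixed point for all nonexpansive $S,T:M\to M$ that have one, and for every $x_0\in M$.*

*Proof.* Assume statement 1, and let $\eta$ be a common fixed point. By Proposition 1, $d(T_ax,\eta)\le d(x,\eta)$, with strict inequality if $0<a<1$ and $Tx\ne x$. The same holds for $S$. Thus $d(x_n,\eta)$ decreases to a limit $D$.

Choose a subsequence along which $x_n\to x$ and $(a_n,b_n,c_n)\to(a,b,c)$. Let $w,z,y,x^+$ be the points produced by one step of (3) from $x$ with these parameters. By continuity,

$$D=d(x,\eta)\ge d(T_cx,\eta)\ge d(w,\eta)\ge d(S_bw,\eta)\ge d(x^+,\eta)=D.$$

Hence $Tx=x$, so $w=x$, and then $Sx=x$. Taking $\eta=x$ shows that $x_n\to x$. This proves statement 2, which implies statement 3.

Now suppose that $M$ has focal points. There are a unit speed geodesic $\gamma$, a nontrivial normal Jacobi field $Y$ with $Y(0)=0$, and $t_1>0$ such that $\langle Y',Y\rangle(t_1)\le0$. Put $q=\gamma(t_1)$, $e=Y(t_1)\ne0$ and $p=\gamma(-1)$. Writing $d_x=d(x,\cdot)$, we have $\nabla^2d_{\gamma(0)}(e,e)\le0$.

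The function $d_{\gamma(0)}+1-d_p$ is nonnegative and vanishes at $q$, so its Hessian there is positive semidefinite. Suppose that $e$ lies in the kernel of this Hessian. Then the Jacobi field that vanishes at $-1$ and equals $e$ at $t_1$ has the same derivative at $t_1$ as $Y$. It therefore equals $Y$ and vanishes twice, which is impossible. Consequently, $\nabla^2d_p(e,e)<0$.

The geodesic through $q$ in the direction $e$ thus contains distinct points $q_1,q_2$ at the same distance $D$ from $p$, with $d_p\ge D$ between them. Let $\gamma_i$ be the unit speed segment from $p$ to $q_i$, and define

$$Tx=\gamma_1\big(\min\{d(p,x),D\}\big),\qquad Sx=\gamma_2\big(\min\{d(p,x),D\}\big).$$

These mappings are nonexpansive and fix $p$. On the segment from $q_1$ to $q_2$, we have $T\equiv q_1$ and $S\equiv q_2$. Starting at $x_0=q_2$, any parameters give $w_n=z_n=q_1$ and $y_n=x_{n+1}=q_2$. Since $Tq_2\ne q_2$, statement 3 fails. $\square$

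We turn to one mapping and write $\rho(x)=d(x,Tx)$. As in [8, 5], the triangle inequality gives

$$\rho(T_ax)\le d(T_ax,Tx)+d(Tx,TT_ax)\le\rho(x). \tag{7}$$

Since $T_1=T$, one step of the PJ iteration consists of seven Mann steps, with parameters $c_n,1,b_n,1,a_n,1,1$. The next proof adapts the classical construction of an axis from a point of minimal displacement [4].

**Theorem 2.** *Let $T:C\to C$ be nonexpansive with a fixed point. For admissible parameters, every Mann or PJ sequence either converges to a fixed point of $T$ or satisfies $d(x_n,x_0)\to\infty$.*

*Proof.* Suppose that $x_{n_j}\to\xi_0$. After passing to a diagonal subsequence, the parameters of the successive Mann steps following $x_{n_j}$ converge to numbers $\tau_0,\tau_1,\ldots\in[k_0,1]$, infinitely many of which are less than 1. Put $\xi_{i+1}=T_{\tau_i}\xi_i$. By (7) and continuity, all the numbers $\rho(\xi_i)$ equal $\lim_n\rho(x_n)$.

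Assume that this limit is positive, and rescale the metric to make it 1. Define

$$\sigma(j+\tau)=T^jT_\tau\xi_0,\qquad j=0,1,\ldots,\quad \tau\in[0,1].$$

The curve $\sigma$ is 1-Lipschitz, and $T\sigma(t)=\sigma(t+1)$. Let $t_i=\sum_{l<i}\tau_l$. If $\xi_i=\sigma(t_i)$, then $d(\sigma(t_i),\sigma(t_i+1))=1$. Hence $\sigma$ is a unit speed geodesic on $[t_i,t_i+1]$, and $\xi_{i+1}=\sigma(t_{i+1})$. By induction, this holds for every $i$.

The quantity $d(\sigma(t),\sigma(t+1))\le1$ does not increase when $t$ is replaced by $t+1$. Therefore $\sigma$ is also a unit speed geodesic on $[t_i-j,t_i-j+1]$ for all integers $0\le j\le t_i$. If $\tau_i<1$, every $t\in(1,t_i)$ differs modulo 1 from $t_i$ or from $t_{i+1}$, so it is interior to one of these intervals.

It follows that $\sigma$ is a geodesic on $[1,\infty)$, and $d(T\xi_0,T^j\xi_0)=j-1$. This is impossible because $T$ has a fixed point. Hence $T\xi_0=\xi_0$.

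Small balls about $\xi_0$ are convex, so their intersections with $C$ are invariant under every $T_a$. The sequence enters each of them, and therefore converges to $\xi_0$. $\square$

Our main result shows that the second alternative occurs.

**Theorem 3.** *Let $m\ge3$ and $\delta>0$. There are a complete metric on $\mathbb R^m$ without conjugate points and with sectional curvature at most $\delta$, and a nonempty open set $\Omega$, with the following properties. The rotations $\Theta_\alpha$ about a fixed linear subspace of codimension two are isometries. If $T=\Theta_\alpha$ with $0<\alpha\le2\pi/3$ and $x_0\in\Omega$, then both the Mann and the PJ iteration satisfy:*

1. *$d(x_n,Tx_n)\ge\alpha$ for all $n$, for every choice of parameters in $[0,1]$;*
2. *$d(x_n,x_0)\to\infty$ whenever $\sum_n a_n(1-a_n)=\infty$;*
3. *for admissible parameters, $d(x_n,x_0)$ eventually lies between two positive multiples of $n^{1/3}$.*

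*In particular, $T$ can have any finite order $N\ge3$.*

We first describe the manifold and then verify its properties in four lemmas. The idea of surrounding positive curvature by strongly negative curvature is due to Gulliver [6]. In our construction the positively curved discs extend slightly beyond their equators, and a slow change in their size prevents conjugate points.

**Example 1.** For small $\nu>0$, the solution of $f''=-(1+\nu r^2)f$ with $f(0)=0$ and $f'(0)=1$ is odd and close to $\sin r$ on $[0,2]$. Replace $f(r)$ by $bf(r/b)$ for a suitable $b$ close to 1, and put $K_0=-f''/f$. We obtain $R>0$ such that

$$f'>0 \text{ on } [0,R),\qquad f'(R)=0,\qquad |f(R)-1|<0.002,$$

$$K_0>0,\qquad K_0'>0 \text{ on } (0,\infty),\qquad K_0(R)=1.$$

For $\varsigma>0$, let $u=(f'+\varsigma f'^2)/f(R)$. This function is even and positive on $[0,R)$. Moreover, $u'<0$ on $(0,R]$, $u(R)=0$ and $u'(R)=-1$. Direct differentiation gives

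$$\begin{aligned} f(R)\,(u''+K_0u)&=-K_0'f(1+\varsigma f')+\varsigma\,(2f''^2+f'f'''),\\ f(R)\,(u'f'/f+K_0u)&=-\varsigma K_0f'^2. \end{aligned} \tag{8}$$

The expression $2f''^2+f'f'''$ is negative near $0$, and $K_0'f>0$ on $(0,R]$. We can therefore fix $\varsigma$ so small that $u''+K_0u<0$ on $[0,R]$.

Next, fix $r_0\in(0,R/2)$ so small that, on $I=[R-r_0,R+r_0]$,

$$f>0,\quad u''+K_0u<0,\quad q:=-u'\tanh r-K_0u>0,\quad K_0+\frac{f'}{f}\tanh r>0. \tag{9}$$

Note that $q(R)=\tanh R$. Fix a smooth function $\beta(r)$ equal to 0 near $0$ and to 1 on $I$.

Use cylindrical coordinates $(r,s,\theta)$ in $\mathbb R^3$, with $s$ along the axis. For a small $\lambda>0$, define on $\{r<R+r_0\}$ the smooth metric

$$h=dr^2+\cosh^2r\,ds^2+\varphi^2d\theta^2,\qquad \varphi=f(r)\,e^{-\beta(r)\lambda\arctan\lambda s}.$$

Put

$$\omega(s)=\frac{\lambda^2}{1+\lambda^2s^2},\qquad \kappa=\frac{\tanh R}{\cosh^2R},\qquad \varepsilon(s)=\kappa\,\omega(s)^2,\qquad Z=\frac{r-R}{\varepsilon(s)}.$$

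Thus $\partial_s\log\varphi=-\omega$ for $r\in I$.

Let $H(z)=1$ for $z\le0.45$ and $H'(z)=-Ae^{-1/(z-0.45)}$ for $z>0.45$, where $A>0$ is chosen so that $H(0.455)=0$. The function $H$ is smooth, nonincreasing and concave. Finally, define

$$M=\{Z<0.455\},\qquad W=H(Z),\qquad g=W^{-2}h,$$

$$\mu=\frac{|H'(Z)|}{\varepsilon},\qquad \Omega=\{x\in M: Z>0.32,\ \mu<1\}.$$

The manifold $M$ is diffeomorphic to $\mathbb R^3$ by a radial map. The rotations $\Theta_\alpha:\theta\mapsto\theta+\alpha$ and the reflections in $\theta$ are isometries. They preserve $s$ and the nonempty open set $\Omega$, and they fix the axis.

The metric $g$ is complete. Indeed, $g\ge h\ge ds^2$, so $s$ is bounded along any curve of finite $g$-length. Then $\|d\log W\|_g=\|dW\|_h$ is bounded along the curve. Hence $W$ stays away from zero, and the curve remains in a compact subset of $M$.

**Remark 1.** The following heuristic explains the constants and is not used in the proofs. An $h$-geodesic tangent at $t=0$ to a circle near $r=R$ approximately satisfies $Z''+Z=t^2$. The even solutions of this equation all meet at $t=\pm\pi/2$, at height $\pi^2/4-2=0.467\ldots$. The conformal factor places infinity just below this height. There is still room beneath it for chords of angle at most $2\pi/3$ to bulge away from the axis.

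From now on, $\lambda$ is sufficiently small. The symbols $O$ and $o$ refer to $\lambda\to0$ and are uniform over points, unit vectors and geodesics. The symbol $c_0$ denotes positive constants independent of $\lambda$. Hessians and inner products refer to $h$. We write $v_1,v_2,v_3$ for the components of an $h$-unit vector $v$ in the orthonormal frame

$$e_1=\partial_r,\qquad e_2=\partial_s/\cosh r,\qquad e_3=\partial_\theta/\varphi.$$

We first record some elementary estimates. We have $|\omega'|\le\lambda\omega$ and $\omega''=O(\lambda^2\omega)$, so $d\varepsilon$ and $\nabla^2\varepsilon$ are $O(\lambda\varepsilon)$. Along a curve of $g$-length at most 10, both $\omega$ and $\varepsilon$ are constant up to a factor $1+o(1)$.

For $r\in I$, and for all $r>0$ when $\lambda=0$,

$$\nabla^2r(v,v)=\tanh r\;v_2^2+\frac{f'}{f}\,v_3^2. \tag{10}$$

In the layer $0\le Z<0.455$, we have $f'/f=-\varepsilon Z+O(\varepsilon^2)$. Differentiating $\varepsilon Z=r-R$ there gives $\varepsilon\,dZ=dr+o(\varepsilon)$ and

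$$\varepsilon\nabla^2Z(v,v)=\tanh r\;v_2^2-\varepsilon Zv_3^2-2\,d\varepsilon(v)\,dZ(v)+o(\varepsilon). \tag{11}$$

In particular, $\varepsilon\nabla^2Z=O(1)$. Since $H$ is concave, in this layer

$$dW=-\mu\,(dr+o(\varepsilon)),\qquad \nabla^2W(v,v)\le O(\mu),\qquad 0\le1-W\le\mu\varepsilon. \tag{12}$$

Outside the layer, $W=1$ and $\mu=0$.

Let $\gamma$ be a unit speed $g$-geodesic, with $\gamma'=Wv$. At any point of the layer where $(Z\circ\gamma)'=0$, formulas (4), (11) and (12) give

$$\varepsilon\,(Z\circ\gamma)''\ge W(\mu/2-\varepsilon). \tag{13}$$

**Lemma 3.** *Let $\gamma$ be a unit speed geodesic of $(M,g)$, and let $k$ be as in Lemma 1. Put*

$$U=u+0.46\,\varepsilon,\qquad F=(U/W)\circ\gamma,\qquad Q=-F''-kF.$$

*Then $F>0$, and $k$ is bounded above independently of $\gamma$ and $\lambda$. Where $r\le R-r_0$, we have $Q\ge c_0$. Where $r\in I$, we have $k\le K_0(r)+O(\varepsilon+\mu)$ and*

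$$Q\ge\frac\mu2+W\Big[c_0v_1^2+q(r)v_2^2+c_0(r-R)^2v_3^2-\varepsilon\big(0.46+O(|r-R|+\lambda)\big)\Big]. \tag{14}$$

*Proof.* Clearly $U>0$ for $r\le R$. For $r>R$, we have $u=-\varepsilon Z+O(\varepsilon^2)$ and $Z<0.455$, so again $U>0$.

First let $r\le R-r_0$ and $\lambda=0$. The curvature operator of $h$ is diagonal in our frame. The planes $e_1\wedge e_3$, $e_1\wedge e_2$ and $e_2\wedge e_3$ have curvatures $K_0$, $-1$ and $-(f'/f)\tanh r$, and the last two are at most $-c_0$. The unit normal $n$ of a plane containing $v$ satisfies $n_2^2\le1-v_2^2$. Therefore

$$K(v,e)\le K_0(v_1^2+v_3^2)-c_0v_2^2.$$

Together with (10), this yields

$$\nabla^2u(v,v)+K(v,e)u\le(u''+K_0u)v_1^2+(u'\tanh r-c_0u)v_2^2+\Big(\frac{u'f'}f+K_0u\Big)v_3^2.$$

All three coefficients are bounded above by a negative constant, and the resulting bound extends to the axis by continuity. As $\lambda\to0$, the metric $h$ and the function $U$ converge in $C^2$, uniformly in $s$, to their values at $\lambda=0$. Hence $Q\ge c_0$ and $k\le O(1)$ in this region.

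Now let $r\in I$. By the warped product formulas [3], the curvature operator of $h$ has eigenvalue $-1$ on $e_1\wedge e_2$. On the span of $e_1\wedge e_3$ and $e_2\wedge e_3$, it is the Hessian of $\varphi$ in the $(r,s)$-plane divided by $-\varphi$, namely

$$\begin{pmatrix}K_0&O(\omega)\\ O(\omega)&-(f'/f)\tanh r+O(\omega)\end{pmatrix}.$$

By (9), the first diagonal entry exceeds the second by at least $c_0$. Thus $K(v,e)\le K_0+O(\omega^2)$, and

$$K(v,e)U\le K_0u+\varepsilon\big(0.46+O(|r-R|+\lambda)\big).$$

Since $|f'|\ge c_0|r-R|$ on $I$, formulas (8)–(10) show that $-\nabla^2U(v,v)-K(v,e)U$ is at least the bracket in (14).

Where $\mu\ne0$, we have $U=O(\varepsilon)$ and $dU=-dr+o(1)$. Hence (12) gives

$$U\nabla^2W(e,e)-\langle dU,dW\rangle\le-\mu/2.$$

Now (14) follows from (6). Finally, (5) and (12) give

$$k\le K_0+O(\varepsilon)+O(\mu)-\mu^2/2,$$

which proves both upper bounds on $k$. $\square$

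Two momenta control the geodesics near the circles $r=R$. Rotational symmetry shows that $g(\gamma',\partial_\theta)=\varphi v_3/W$ is constant. For $P=g(\gamma',\partial_s)=v_2\cosh r/W$, the geodesic equations give, when $r\in I$,

$$s'=\frac{W^2P}{\cosh^2r},\qquad P'=-\omega v_3^2-\partial_s\log W=-\omega v_3^2-\frac{\mu Z}{W}\frac{d\varepsilon}{ds}. \tag{15}$$

**Lemma 4.** *Let $\gamma$ be a unit speed geodesic on an interval $J$ of length at most 10, along which $\mu\le1$. Let $\omega_0$ be the value of $\omega$ at a time $t_0\in J$. If*

$$|r-R|+|v_1|+|v_2|=O(\omega_0) \tag{16}$$

*at $t_0$, then (16) holds throughout $J$, with a larger constant, and $P'=-(1+o(1))\omega_0$ on $J$.*

*Proof.* By (12), $W=1+O(\omega_0^2)$ on $J$. Also, $\varphi=(1+o(1))f$. Conservation of $\varphi v_3/W$ therefore gives $f(r)|v_3|=f(R)+o(1)$. The maximum of $f$ on $[0,R+r_0]$ is attained only at $R$, so $r=R+o(1)$ and $|v_3|=1+o(1)$. The assertion about $P'$ follows from (15).

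Consequently, $P$, $s'$ and $s-s(t_0)$ are $O(\omega_0)$. The factor $e^{-\lambda\arctan\lambda s}$ thus changes by $O(\omega_0^2)$ on $J$. Using conservation again, we obtain

$$f(r)|v_3|=f(R)+O(\omega_0^2).$$

Since $f''(R)<0$, this implies (16). $\square$

In the next two proofs we use the functions

$$\Phi_\Lambda(t)=\frac{\Lambda-t^2}{\cos t},\qquad E(t)=t^2+2t\cot t.$$

On $(0,\pi/2)$, the derivative $\Phi_\Lambda'$ has the sign of $\Lambda-E$. Moreover,

$$E(0+)=2,\qquad E(\pi/2)=\frac{\pi^2}4>2.465,\qquad E(t)\le2+\frac{t^2}3-\frac{2t^4}{45}, \tag{17}$$

where the last inequality follows from the power series of $t\cot t$.

**Lemma 5.** *The manifold $(M,g)$ has no conjugate points.*

*Proof.* Let $t_1\in(0,\pi/2)$ be the first solution of $E(t)=2.465$. By (17), $t_1^2>0.465$. Define

$$\chi(t)=\begin{cases}\big(\Phi_{2.465}(t_1)-\Phi_{2.465}(t)\big)\cos t,&|t|\le t_1,\\ 0,&|t|>t_1.\end{cases}$$

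This function is nonnegative, $C^1$ and piecewise $C^2$. It satisfies

$$\chi''+\chi\le t^2-0.465, \tag{18}$$

with equality for $|t|<t_1$.

Let $\gamma:\mathbb R\to M$ be a unit speed geodesic. By Lemma 3, there is $B>0$, independent of $\gamma$ and $\lambda$, such that $\chi''(\tau)+k(t)\chi(\tau)\le B$ for all $t$ and all $\tau\ne\pm t_1$. Call a time *critical* if $Q\le2B\varepsilon$ at that time.

At a critical time, Lemma 3 shows that $r\in I$ and $\mu=O(\varepsilon)$. Hence $W=1+o(1)$, and (14) gives $|r-R|+|v_1|+|v_2|=O(\omega)$. In particular, $q(r)v_2^2=\kappa P^2+o(\varepsilon)$. Thus, at every critical time,

$$k\le1+o(1),\qquad Q\ge\kappa P^2-(0.46+o(1))\,\varepsilon. \tag{19}$$

Suppose that $Q(t_0)<0$, and let $\omega_0,\varepsilon_0$ be the values of $\omega,\varepsilon$ at $t_0$. Put

$$t_*=t_0+P(t_0)/\omega_0,\qquad \psi(t)=\varepsilon_0\,\chi(t-t_*).$$

By (19), $|t_*-t_0|<1$, so $\psi$ is supported in $(t_0-3,t_0+3)$. We claim that

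$$\psi''+k\psi\le Q\qquad\text{for } |t-t_0|\le10. \tag{20}$$

If $t$ is not critical, then $Q(t)>2B\varepsilon\ge B\varepsilon_0$, and (20) holds.

If $t$ is critical, consider a maximum point of $Z\circ\gamma$ on the closed interval between $t_0$ and $t$. At that point, $\mu=O(\varepsilon_0)$. At an endpoint this holds because the endpoints are critical, and at an interior point it follows from (13). Since $|H'|$ is nondecreasing, $\mu\le1$ on the whole interval. Lemma 4 now gives

$$P(t)=-\omega_0\,(t-t_*+o(1)).$$

By (18) and (19),

$$\psi''+k\psi\le\varepsilon_0\big((t-t_*)^2-0.465+o(1)\big)\le\varepsilon_0\big((t-t_*)^2-0.46-o(1)\big)\le Q(t).$$

This proves (20).

Choose a maximal subset of $\{Q<0\}$ whose points are at mutual distances at least 10, and let $\psi_j$ be the corresponding functions. Their supports are disjoint and form a locally finite family. The function $y=F+\sum_j\psi_j$ is positive, $C^1$ and piecewise $C^2$.

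On each support, (20) gives $y''+ky\le0$. Every time with $Q<0$ is within distance 10 of a chosen point, so by (20) it belongs to a support. Thus $y''+ky=-Q\le0$ off the supports as well. Lemma 1 completes the proof. $\square$

**Lemma 6.** *Let $x\in\Omega$ and $T=\Theta_\alpha$, where $0<\alpha\le2\pi/3$. Then the segment from $x$ to $Tx$ lies in $\Omega$, and $\alpha/2\le d(x,Tx)\le2\alpha$. Moreover, for $a\in[0,1]$,*

$$s(T_ax)-s(x)=(1+o(1))\,\frac{a(1-a)\,d^2(x,Tx)}{2\cosh^2R}\,\omega(s(x)). \tag{21}$$

*Proof.* Put $\ell(s)=1/\log(A/\varepsilon(s))$. This function and its first two derivatives are $o(1)$, and

$$\Omega=\{0.32<Z<0.45+\ell(s)\}.$$

Suppose first that the unit speed segment $\gamma:[-L,L]\to M$ from $x$ to $Tx$ lies in $\overline\Omega$. On this set, $\varphi/W=f(R)+o(1)$. The segment must change $\theta$ by at least $\alpha$, and it is no longer than the circular arc from $x$ to $Tx$. Thus $2L=(f(R)+o(1))\alpha$. This gives the stated bounds on $d(x,Tx)$, and $L<1.05$.

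A reflection in $\theta$ exchanges the endpoints. By Lemma 5 the segment is unique, so $r$ and $s$ are even functions of $t$. In particular, $v_1=v_2=0$ at $t=0$. Lemma 4 gives (16) and

$$P(t)=-(1+o(1))\,\omega(s(x))\,t.$$

Integrating the first equation in (15) from $-L$ to $-|2a-1|L$ and using evenness proves (21).

We next show that $\gamma$ does not touch the outer boundary of $\Omega$. Let

$$G=r-R-\varepsilon\,(0.45+\ell).$$

On $\overline\Omega$ we have $G\le0$, $dG=dr+o(\varepsilon)$ and, by (10), $\nabla^2G(v,v)\ge-\varepsilon$. A point of contact would be an interior maximum of $G\circ\gamma$ at which $\mu=1$. But (4) and (12) give $(G\circ\gamma)''\ge W(1/2-\varepsilon)>0$ there, a contradiction.

To treat the inner boundary, write $Z(t)=Z(\gamma(t))$. By (16),

$$d\varepsilon(v)\,dZ(v)=O(\lambda\varepsilon\omega)\,O(\omega/\varepsilon)=o(\varepsilon).$$

Also, $\tanh r\;v_2^2=\kappa P^2+o(\varepsilon)=\varepsilon t^2+o(\varepsilon)$. Wherever $Z<0.45$, we have $g=h$, so (11) yields

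$$Z''+Z<t^2+0.005. \tag{22}$$

Suppose that $Z(t_2)=0.32$ for some $t_2\in[0,L)$. Then $Z'(t_2)=0$ and $Z''(t_2)\ge0$, so (22) forces $t_2>0$. Consider the even function

$$\Psi(t)=\frac{Z(t)+1.995-t^2}{\cos t}.$$

Wherever $Z<0.45$, inequality (22) says that $(\Psi'\cos^2t)'<0$.

By (17), $E<2.315$ on $(0,1.05]$. Since $\cos1.05>0.497$, we obtain

$$\Psi'(t_2)=\Phi_{2.315}'(t_2)>0,\qquad \Psi(t_2)=\Phi_{2.315}(t_2)\le\Phi_{2.315}(1.05)<2.44.$$

Let $t_3\ge0$ be the least number such that $Z<0.45$ on $(t_3,t_2]$. On $[t_3,t_2]$ we then have $\Psi'>0$ and $\Psi<2.44$. Therefore, on this interval,

$$Z(t)<t^2-1.995+2.44\cos t\le0.445.$$

The last inequality holds because $2.44(1-\cos t)\ge1.22\,t^2(1-t^2/12)\ge t^2$ for $0\le t\le1.05$. It follows that $t_3=0$ and $\Psi'(0)>0$, which contradicts evenness.

We have shown that a segment of the given type that lies in $\overline\Omega$ lies in $\Omega$. Finally, the segment from $x$ to $\Theta_{\alpha'}x$ depends continuously on $\alpha'\in[0,\alpha]$. The set of $\alpha'$ for which it lies in $\Omega$ contains 0 and is open. By what we have just proved, it is also closed. Hence it contains $\alpha$. $\square$

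*Proof of Theorem 3.* Fix $\lambda$ so small that the preceding lemmas hold and the factor $1+o(1)$ in (21) lies in $[1/2,2]$. The manifold $(M,g)$ is complete and diffeomorphic to $\mathbb R^3$. It has no conjugate points by Lemma 5, and its sectional curvature is bounded above by Lemma 3.

By Lemma 6, every $T_a$ with $a\in[0,1]$ maps $\Omega$ into itself. Both iterations therefore remain in $\Omega$, and $d(x_n,Tx_n)\ge\alpha/2$.

Put

$$\Gamma(s)=\int_0^s\frac{d\tau}{\omega(\tau)}=\frac{s}{\lambda^2}+\frac{s^3}{3}.$$

By (21) and the slow variation of $\omega$, an application of $T_a$ increases $\Gamma(s)$ by an amount between two positive multiples of $a(1-a)\alpha^2$. Hence $s(x_n)\to\infty$ if $\sum_n a_n(1-a_n)=\infty$. For admissible parameters, $s(x_n)$ has exact order $n^{1/3}$.

We have $g\ge ds^2$, the coordinate $s$ is arclength on the axis, and $\Omega$ lies within bounded distance of the axis. Thus $d(x_n,x_0)$ differs from $s(x_n)-s(x_0)$ by a bounded amount. This proves assertions 2 and 3.

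Multiplying $g$ by a large constant makes the curvature at most $\delta$ and gives assertion 1. For $m>3$, take the product with Euclidean $\mathbb R^{m-3}$, on which the rotations act trivially. $\square$

Finally, we show that three features of this example are necessary.

**Theorem 4.** *Let $T$ be an isometry of $M$ of finite order $N$ with a fixed point, and let the parameters be admissible. Every Mann or PJ sequence converges to a fixed point of $T$ in each of the following cases:*

1. *$N\le2$;*
2. *$\dim M\le2$;*
3. *the sectional curvature of $M$ is bounded below.*

*Proof.* In case 1, the segment from $x_0$ to $Tx_0$ is invariant under every $T_a$, and Theorem 2 applies.

In case 2, we may assume that $\dim M=2$ and $N\ge3$. In normal coordinates at a fixed point $p$, the mapping $T$ is a nontrivial rotation. Suppose that $d(x,p)>N\rho(x)$. The closed geodesic polygon $x,Tx,\ldots,T^Nx$ then lies in a ball that misses $p$. Balls are contractible, so its winding number about $p$ is zero. On the other hand, all its sides change the polar angle by the same nonzero amount. This contradiction and (7) give $d(x_n,p)\le N\rho(x_0)$, and Theorem 2 applies again.

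In case 3, we claim that there is $\vartheta<1$ such that

$$\rho(T_ax)\le\vartheta\rho(x)\qquad\text{whenever } \rho(x)\le\rho(x_0) \text{ and } a\in[k_0,1-k_0].$$

Otherwise, there is a sequence of such pairs $(x,a)$ along which $\rho(T_ax)/\rho(x)\to1$. Rescale each metric so that $\rho(x)=1$. The curvatures still have a common lower bound. By Proposition 2, the angle at $Tx$ between $x$ and $T^2x$ tends to $\pi$. Since $T$ is an isometry, the same holds at every vertex $T^jx$.

Let $\gamma$ be the unit speed geodesic with $\gamma(0)=x$ and $\gamma(1)=Tx$. We show by induction that $d(T^jx,\gamma(j))\to0$. Suppose that this holds for $j-1$ and $j$. Since $\gamma$ is minimizing, Proposition 2 shows that the angle at $T^jx$ between $T^{j-1}x$ and $\gamma(j+1)$ tends to $\pi$. Hence the angle there between $T^{j+1}x$ and $\gamma(j+1)$ tends to zero. A further application of Proposition 2 completes the induction.

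For $j=N$, this contradicts $T^Nx=x$ and $d(x,\gamma(N))=N$, which proves the claim. Thus $\rho(x_n)\le\vartheta^n\rho(x_0)$. Since $d(x_n,x_{n+1})\le7\rho(x_n)$, the sequence converges, and its limit is a fixed point. $\square$

## 4 Conclusions

Among the manifolds on which Algorithm (3) is defined, the convergence theorem of [10] holds exactly on those without focal points. For one nonexpansive mapping with a fixed point and admissible parameters, bounded Mann and PJ sequences converge without any curvature assumption.

Boundedness itself can fail, and asymptotic regularity with it. This already happens for a rotation of order three on a three-dimensional manifold whose exponential maps are all diffeomorphisms and whose curvature is at most a prescribed $\delta>0$. No choice of parameters in $[0,1]$ restores convergence to a fixed point.

Theorem 4 concerns only isometries of finite order. We leave open whether escape can occur for a general nonexpansive mapping with a fixed point in dimension two, or under a lower curvature bound.

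## References

[1] S. Amar, A simple manifold with no convex foliation in three dimensions and above, arXiv:2611.39351 (2026).

[2] A.L. Besse, *Einstein Manifolds*, Springer, Berlin, 1987.

[3] R.L. Bishop, B. O'Neill, Manifolds of negative curvature, *Trans. Amer. Math. Soc.* **145** (1969), 1–49.

[4] H. Busemann, *The Geometry of Geodesics*, Academic Press, New York, 1955.

[5] K. Goebel, W.A. Kirk, Iteration processes for nonexpansive mappings, *Contemp. Math.* **21** (1983), 115–123.

[6] R. Gulliver, On the variety of manifolds without conjugate points, *Trans. Amer. Math. Soc.* **210** (1975), 185–201.

[7] J.S. He, D.H. Fang, G. López, C. Li, Mann's algorithm for nonexpansive mappings in CAT(κ) spaces, *Nonlinear Anal.* **75** (2012), 445–452.

[8] S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a Banach space, *Proc. Amer. Math. Soc.* **59** (1976), 65–71.

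[9] K. Khammahawong, P. Chaipunya, K. Sombut, Approximating common fixed points of nonexpansive mappings on Hadamard manifolds with applications, *Mathematics* **10** (2022), 4080.

[10] M. Khan, M. Abbas, C. Ciobanescu, Convergence analysis of an iterative algorithm for generalized nonexpansive mappings in Hadamard manifolds, 2026.

[11] K. Lam, Simple manifolds need not admit strictly convex foliations, arXiv:2611.39358 (2026).

[12] C. Li, G. López, V. Martín-Márquez, Iterative algorithms for nonexpansive mappings on Hadamard manifolds, *Taiwanese J. Math.* **14** (2010), 541–559.

[13] W.R. Mann, Mean value methods in iteration, *Proc. Amer. Math. Soc.* **4** (1953), 506–510.

[14] A. Nicolae, Asymptotic behavior of averaged and firmly nonexpansive mappings in geodesic spaces, *Nonlinear Anal.* **87** (2013), 102–115.

[15] J.J. O'Sullivan, Manifolds without conjugate points, *Math. Ann.* **210** (1974), 295–311.

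[16] G.P. Paternain, M. Salo, G. Uhlmann, H. Zhou, The geodesic X-ray transform with matrix weights, *Amer. J. Math.* **141** (2019), 1707–1750.

[17] A. Petrunin, Geodesic nets in simple manifolds, MathOverflow answer, 2026, https://mathoverflow.net/a/516782.

[18] S. Reich, I. Shafrir, Nonexpansive iterations in hyperbolic spaces, *Nonlinear Anal.* **15** (1990), 537–558.

[19] T. Sakai, *Riemannian Geometry*, American Mathematical Society, Providence, RI, 1996.
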